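\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\erf}{erf}

\title{\bf Second Moment Analysis of the Bayesian Likelihood Ratio for Testing Homogeneity in Normal Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most powerful Bayesian test of a single normal distribution against a normal mixture is based on the marginal likelihood ratio, and its threshold depends on the null distribution of this ratio. Kariya and Watanabe studied that distribution for three priors that shrink to the null hypothesis at the rate $n^{-1/2}$, by expanding the random log likelihood.

In this paper, we give one short proof for all three cases. The mean square distance between a likelihood ratio and its Gaussian approximation is exactly $A^n-2B^n+C^n$, where $A$, $B$ and $C$ are integrals over a single observation, and these three numbers agree up to $O(n^{-3/2})$. No random remainder has to be estimated, and the convergence in probability is strengthened to convergence in mean square with a rate. The first of the three known formulas is recovered as stated. The other two are incorrect as printed, and we prove their corrected forms.
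\end{abstract}

\section{Introduction}

Normal mixtures are a standard description of data drawn from several populations \citep{MP}. The first question about such data is whether more than one component is needed, and this is the problem of testing homogeneity. The parameter is not identifiable under the null hypothesis, and the classical $\chi^2$ theory of the maximum likelihood ratio fails \citep{Hartigan}. Among the remedies are the modified likelihood ratio test \citep{CCK} and the EM test \citep{CL}.

A Bayesian treatment was given by Kariya and Watanabe \citep{KW}, who also developed a variational version \citep{KWvb}. The main result of \citep{KW} consists of three theorems on the limit of the marginal likelihood ratio, when the second component lies within $O(n^{-1/2})$ of the first. The proofs expand the log likelihood. They use the order of the sample maximum when the variance is known, and five partial derivatives and four sample moments when it is unknown. The expansion is then integrated over the prior, which requires its random remainder to be uniformly small.

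The form of these limits is familiar from Le Cam's theory of local asymptotic normality \citep[Chapter 7]{vdV}. In particular, Andrews and Ploberger \citep{AP} used likelihood ratios averaged over local alternatives when a parameter is present only under the alternative. That approach also rests on an expansion of the log likelihood.

A different tradition works with second moments of the likelihood ratio itself, and our tools come from it. The factorization of such moments over independent observations is basic in the work of Ingster and Suslina \citep{IS}. Their form for exponential families appears, for example, in \citep[Section 5.2]{PL} and \citep{Kunisky}. Identifying a limit by comparing it in mean square with an explicit exponential is the idea of Janson's method \citep{Janson,BM}, and the passage from products to Gaussian exponentials is also used in the theory of symmetric statistics \citep{DM}.

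In this paper, we show that one elementary second moment computation replaces all the expansions in \citep{KW}. None of the results cited above is used in the proofs. Our Theorems 1--3 have the hypotheses of Theorems 1--3 of \citep{KW} and a stronger mode of convergence. The formulas in Theorems 2 and 3 differ from the printed ones, which we show to be false. In both cases the correct limit occurs as a multiple integral inside the proof in \citep{KW}, and the error arises when that integral is simplified.

Section 2 sets up the test and proves the approximation common to all cases. Sections 3 to 5 evaluate it for the three priors and comment on the results. Section 6 concludes.

\section{Framework of the Bayesian Hypothesis Test}

\subsection{Hypotheses and the test statistic}

Let $X^n=(X_1,\dots,X_n)$ be an i.i.d.\ sample. The model is
\[
p(x|w)=(1-a)\,\mathcal N(0,1)+a\,\mathcal N(b,1/c),\qquad
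w=(a,b,c)\in[0,1]\times\mathbb R\times(0,\infty),
\]
where $\mathcal N(b,\sigma^2)$ is the normal density with mean $b$ and variance $\sigma^2$. Under the null hypothesis (N.H.), the observations have the standard normal density $p_0$. Under the alternative hypothesis (A.H.), $w$ is drawn from a prior $\varphi_1$ and the observations are drawn from $p(x|w)$. By the Neyman--Pearson lemma, the most powerful test rejects the N.H.\ for large values of the marginal likelihood ratio
\[
L(X^n)=\int\prod_{i=1}^n\frac{p(X_i|w)}{p_0(X_i)}\;\varphi_1(w)\,dw .
\]

The three priors of \citep{KW} are as follows. In each of them, $a$ is uniform on $(0,1)$ and independent of $(b,c)$.
\begin{enumerate}
\item $b=\beta_0/\sqrt n$ and $c=1$, where $\beta_0\neq0$.
\item $b$ is uniform on $(0,B_0/\sqrt n)$ and $c=1$, where $B_0>0$.
\item $(b,c)$ is uniform on $\{b^2+(c-1)^2/2\le R_0^2/n\}$, where $R_0>0$. Here $n>2R_0^2$, so that $c>0$.
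\end{enumerate}

From now on the sample follows the N.H., and $\E$ is the corresponding expectation. For a function $f$ of one observation, $\E f$ means $\E f(X_1)$. We put
\[
\psi(x)=\Bigl(x,\frac{x^2-1}{\sqrt2}\Bigr),\qquad
\zeta_n=(\xi_n,\eta_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i).
\]
The vector $\psi(X_1)$ has mean zero and identity covariance matrix. To each parameter $w$ we attach the vector
\[
s=s(w)=a\sqrt n\,\Bigl(b,\frac{1-c}{\sqrt2}\Bigr).
\]

\subsection{Mean square approximation of the test statistic}

The following statement contains all the asymptotic analysis that we need.

\begin{proposition}
Fix $R>0$, and let $\varphi_1$ be any prior supported on $b^2+(c-1)^2/2\le R^2/n$. Then, as $n\to\infty$,
\begin{equation}\label{eq:main}
\E\Bigl(L(X^n)-\int e^{\,s\cdot\zeta_n-|s|^2/2}\,\varphi_1(w)\,dw\Bigr)^2=O(n^{-1/2}),
\end{equation}
with a constant that depends only on $R$.
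\end{proposition}

\noindent Remark. By Chebyshev's inequality, the difference in \eqref{eq:main} also tends to zero in probability.

\begin{proof}
For $\theta\in\mathbb R^2$, let
\[
e_\theta(x)=\exp\bigl(\theta\cdot\psi(x)-|\theta|^2/2\bigr).
\]
The moment generating function of $\psi(X_1)$ is finite, and hence smooth, near the origin. By the values of the mean and covariance it equals $1+|\theta|^2/2+O(|\theta|^3)$, so $\E e_\theta=1+O(|\theta|^3)$. Since $e_\theta e_\tau=\exp(\theta\cdot\tau)\,e_{\theta+\tau}$, we obtain
\begin{equation}\label{eq:kernel}
\E[e_\theta e_\tau]=1+\theta\cdot\tau+O(n^{-3/2})\qquad\text{for }\theta,\tau=O(n^{-1/2}).
\end{equation}

Fix $w$ in the support of $\varphi_1$. All constants below depend only on $R$. Take $\theta=(bc,(1-c)/\sqrt2)$ and $\tau=s/\sqrt n$, which are both $O(n^{-1/2})$. The ratio $\mathcal N(b,1/c)/p_0$ is proportional to $\exp(bcx+(1-c)x^2/2)$ and has expectation one, so it equals $e_\theta/\E e_\theta$. We compare
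\[
f=\frac{p(\cdot|w)}{p_0}=(1-a)\,e_0+a\,\frac{e_\theta}{\E e_\theta}
\qquad\text{with}\qquad g=e_\tau .
\]
By \eqref{eq:kernel} and $\E e_\theta=1+O(n^{-3/2})$, the numbers $\E[f^2]$, $\E[fg]$ and $\E[g^2]$ are respectively
\[
1+|a\theta|^2,\qquad 1+a\theta\cdot\tau,\qquad 1+|\tau|^2,
\]
up to $O(n^{-3/2})$. Moreover, $a\theta-\tau=(ab(c-1),0)=O(n^{-1})$. Thus each of the three numbers is $1+|s|^2/n+O(n^{-3/2})$. As $|s|\le R$, each has $n$th power $\exp(|s|^2)+O(n^{-1/2})$. By independence,
\begin{equation}\label{eq:three}
\begin{split}
\E\Bigl(\prod_{i=1}^n f(X_i)-\prod_{i=1}^n g(X_i)\Bigr)^2
&=(\E[f^2])^n-2(\E[fg])^n+(\E[g^2])^n\\
&=O(n^{-1/2}).
\end{split}
\end{equation}
Finally, $\prod_i g(X_i)=e^{\,s\cdot\zeta_n-|s|^2/2}$. The square of an average is at most the average of the square, so integrating \eqref{eq:three} against $\varphi_1$ gives \eqref{eq:main}.
\end{proof}

The three priors satisfy the assumption with $R=|\beta_0|$, $B_0$ and $R_0$, respectively. In each case it remains only to find the prior distribution of $s$.

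\section{Case 1: unknown mixture ratio}

\subsection{Asymptotic distribution of the test statistic}

\begin{theorem}\label{thm:1}
For the first prior, $L(X^n)-L_\infty(\xi_n)\to0$ in mean square and in probability, where
\[
L_\infty(\xi)=\frac{\sqrt{2\pi}}{2\beta_0}
\left[\erf\Bigl(\frac{\beta_0-\xi}{\sqrt2}\Bigr)+\erf\Bigl(\frac{\xi}{\sqrt2}\Bigr)\right]e^{\xi^2/2}
\]
and $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$.
\end{theorem}

\noindent Remark. This is the formula of \citep[Theorem 1]{KW}. Since $\xi_n$ is standard normal, it determines the limiting distribution of $L(X^n)$.

\begin{proof}
Here $s=(a\beta_0,0)$. With $u=a\beta_0-\xi_n$, the integral in \eqref{eq:main} is
\[
\int_0^1e^{a\beta_0\xi_n-a^2\beta_0^2/2}\,da
=\frac{e^{\xi_n^2/2}}{\beta_0}\int_{-\xi_n}^{\beta_0-\xi_n}e^{-u^2/2}\,du
=L_\infty(\xi_n).\qedhere
\]
\end{proof}

\subsection{Comments on the error when the variance is known}

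If $c=1$, then $\theta=(b,0)$ and $\tau=(ab,0)$. Since $\E e_{(u,0)}=1$ for every $u$, the mean square error in \eqref{eq:three} is exactly
\[
\bigl(1+a^2(e^{b^2}-1)\bigr)^n-2\bigl(1+a(e^{ab^2}-1)\bigr)^n+\bigl(e^{a^2b^2}\bigr)^n .
\]
Suppose only that $|b|\le1$ and $na^2b^2\le R^2$. Each of the three bases is $1+a^2b^2+O(a^2b^4)$, so each power is $e^{na^2b^2}+O(b^2)$, and the error is $O(b^2)$.

The rate in \eqref{eq:main} therefore improves to $O(n^{-1})$ in Cases 1 and 2. The same bound justifies the approximation whenever $b\to0$ with $\sqrt n\,ab$ bounded. This includes the scaling $a,b=O(n^{-1/4})$ suggested in \citep[Section 5.2]{KW}.

\section{Case 2: unknown mixture ratio and mean}

\subsection{Asymptotic distribution of the test statistic}

\begin{theorem}\label{thm:2}
For the second prior, $L(X^n)-L_\infty(\xi_n)\to0$ in mean square and in probability, where
\[
L_\infty(\xi)=\frac1{B_0}\int_0^{B_0}\log\Bigl(\frac{B_0}{u}\Bigr)\,e^{u\xi-u^2/2}\,du .
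\]
\end{theorem}

\noindent Remark. This function is strictly increasing. The asymptotic rejection region is thus one-sided, and at the 5\% level it is $\xi_n>1.645$.

\begin{proof}
Here $s=(u,0)$, where, given $a$, the variable $u$ is uniform on $(0,aB_0)$. Its prior density on $(0,B_0)$ is therefore
\[
\int_{u/B_0}^1\frac{da}{aB_0}=\frac1{B_0}\log\frac{B_0}{u},
\]
and the integral in \eqref{eq:main} is $L_\infty(\xi_n)$.
\end{proof}

\subsection{Comments on the earlier formula}

The limit printed in \citep[Theorem 2]{KW} is
\[
\widetilde L(\xi)=\frac1{B_0}\int_0^{B_0^2}\frac1{2\sqrt t}\log\Bigl(\frac{B_0^2}{t}\Bigr)e^{-t/2}\cosh(\xi\sqrt t)\,dt .
\]
Substituting $t=u^2$ gives $\widetilde L(\xi)=L_\infty(\xi)+L_\infty(-\xi)$. By Theorem \ref{thm:2}, the difference $\widetilde L(\xi_n)-L(X^n)$ converges in distribution to the strictly positive variable $L_\infty(-\xi)$, with $\xi$ standard normal. Hence the printed statement cannot hold. The discrepancy enters at the end of the proof in \citep{KW}, where an exponential is replaced by a hyperbolic cosine.

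The hyperbolic cosine, and with it the two-sided test of \citep{KW}, belongs to the prior with $b$ uniform on $(-B_0/\sqrt n,B_0/\sqrt n)$. For that prior the variable $u$ above acquires an independent symmetric sign, and \eqref{eq:main} gives the limit $\widetilde L(\xi_n)/2$.

\section{Case 3: unknown mixture ratio, mean, and variance}

\subsection{Asymptotic distribution of the test statistic}

\begin{theorem}\label{thm:3}
Let $\Xi_n=\sqrt{\xi_n^2+\eta_n^2}$. For the third prior, $L(X^n)-L_\infty(\Xi_n)\to0$ in mean square and in probability, where
\[
L_\infty(\Xi)=\frac1{R_0^2}\int_0^{R_0^2}\Bigl(\frac{R_0}{\sqrt t}-1\Bigr)e^{-t/2}\,I_0(\sqrt t\,\Xi)\,dt
\]
and $I_0$ is the modified Bessel function
\[
I_0(z)=\frac1{2\pi}\int_0^{2\pi}e^{z\sin\omega}\,d\omega=\frac1\pi\int_0^\pi\cosh(z\sin\omega)\,d\omega .
\]
\end{theorem}

\noindent Remark. By the central limit theorem, $\Xi_n^2$ is asymptotically $\chi^2$ with two degrees of freedom. As $L_\infty$ is strictly increasing on $[0,\infty)$, the asymptotic rejection region of level $\alpha$ is $\Xi_n^2>-2\log\alpha$.

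\begin{proof}
Given $a$, the vector $s$ is uniform on the disc of radius $aR_0$ about the origin. Thus $t=|s|^2$ is uniform on $(0,a^2R_0^2)$, and the direction of $s$ is uniform and independent of $(a,t)$. The average of $e^{s\cdot\zeta_n}$ over the direction is $I_0(\sqrt t\,\Xi_n)$. The prior density of $t$ on $(0,R_0^2)$ is
\[
\int_{\sqrt t/R_0}^1\frac{da}{a^2R_0^2}=\frac1{R_0^2}\Bigl(\frac{R_0}{\sqrt t}-1\Bigr).
\]
Hence the integral in \eqref{eq:main} is $L_\infty(\Xi_n)$.
\end{proof}

\subsection{Comments on the earlier formula}

The limit printed in \citep[Theorem 3]{KW} is $L_\infty(\Xi_n)/2$. By Theorem \ref{thm:3} and the remark after it, $L(X^n)-L_\infty(\Xi_n)/2$ has a strictly positive limit in distribution, so the printed constant cannot hold. A factor of two is lost in \citep{KW} when the angular integral is folded from $(0,2\pi)$ to $(0,\pi)$. The rejection region in terms of $\Xi_n$ is unaffected, but the thresholds for $L(X^n)$ in Table 3 of that paper must be doubled.

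\subsection{Comments from the perspective of local asymptotic normality}

The three theorems could also be derived from the general theory. One would verify differentiability in quadratic mean and apply the expansion theorem \citep[Lemma 7.6 and Theorem 7.2]{vdV}. A further argument, by uniformity or uniform integrability, would carry the expansion through the integral over the prior. The proof of that expansion theorem has the same steps as the argument in \citep{KW}: it bounds the largest of $n$ random terms, expands a logarithm, and applies the law of large numbers to the quadratic part.

The proof in Section 2.2 needs none of these steps. Its error terms are numbers, and a mean square bound passes through the integral by convexity. The reason it works is that the leading part $1+\theta\cdot\tau$ of \eqref{eq:kernel} is affine in each argument. To this accuracy, mixing $e_0$ and $e_\theta$ with weights $1-a$ and $a$ is the same as using $e_{a\theta}$. Nothing is divided by $a$ or $|\theta|$, so the singular parameters need no separate treatment. In exchange, we use a moment generating function that is finite near the origin. The general theory does not assume this, but the normal model provides it.

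\section{Conclusion}

We derived the limit of the marginal likelihood ratio for the three priors of Kariya and Watanabe from the estimate \eqref{eq:kernel} and the identity in \eqref{eq:three}. The approximation holds in mean square, uniformly over all priors whose second component lies within a fixed multiple of $n^{-1/2}$ of the first. The error function, the logarithmic weight, and the Bessel function come from three prior distributions of the one vector $s$. Computing those distributions also corrects the shape of the rejection region in Case 2 and the normalization in Case 3.

The argument is local. It does not cover a prior that stays fixed as $n$ grows, because $s$ is then unbounded and so are the three powers in \eqref{eq:three}.

\begin{thebibliography}{99}

\bibitem{MP}
G.~J. McLachlan and D.~Peel.
\newblock \emph{Finite Mixture Models}.
\newblock Wiley, New York, 2000.

\bibitem{Hartigan}
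J.~A. Hartigan.
\newblock A failure of likelihood asymptotics for normal mixtures.
\newblock In \emph{Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer}, volume 2, pages 807--810, 1985.

\bibitem{CCK}
H.~Chen, J.~Chen, and J.~D. Kalbfleisch.
\newblock A modified likelihood ratio test for homogeneity in finite mixture models.
\newblock \emph{J. R. Stat. Soc. Ser. B}, 63(1):19--29, 2001.

\bibitem{CL}
J.~Chen and P.~Li.
\newblock Hypothesis test for normal mixture models: The EM approach.
\newblock \emph{Ann. Statist.}, 37(5A):2523--2542, 2009.

\bibitem{KW}
N.~Kariya and S.~Watanabe.
\newblock Asymptotic analysis of the Bayesian likelihood ratio for testing homogeneity in normal mixture models.
\newblock arXiv:1812.03510, 2018. Statements are quoted from the version of December 2019.

\bibitem{KWvb}
N.~Kariya and S.~Watanabe.
\newblock Testing homogeneity for normal mixture models: Variational Bayes approach.
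\newblock \emph{IEICE Trans. Fundamentals}, E103-A(11):1274--1282, 2020.

\bibitem{vdV}
A.~W. van der Vaart.
\newblock \emph{Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\bibitem{AP}
D.~W.~K. Andrews and W.~Ploberger.
\newblock Optimal tests when a nuisance parameter is present only under the alternative.
\newblock \emph{Econometrica}, 62(6):1383--1414, 1994.

\bibitem{IS}
Yu.~I. Ingster and I.~A. Suslina.
\newblock \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
\newblock Lecture Notes in Statistics 169, Springer, 2003.

\bibitem{PL}
R.~S. Pilla and C.~Loader.
\newblock Inference in perturbation models, finite mixtures and scan statistics: The volume-of-tube formula.
\newblock arXiv:math/0511503, 2005.

\bibitem{Kunisky}
D.~Kunisky.
\newblock Hypothesis testing with low-degree polynomials in the Morris class of exponential families.
\newblock arXiv:2011.03693, 2020.

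\bibitem{Janson}
S.~Janson.
\newblock Random regular graphs: Asymptotic distributions and contiguity.
\newblock \emph{Combin. Probab. Comput.}, 4(4):369--405, 1995.

\bibitem{BM}
D.~Banerjee and Z.~Ma.
\newblock Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models.
\newblock arXiv:1804.00567, 2018.

\bibitem{DM}
E.~B. Dynkin and A.~Mandelbaum.
\newblock Symmetric statistics, Poisson point processes, and multiple Wiener integrals.
\newblock \emph{Ann. Statist.}, 11(3):739--745, 1983.

\end{thebibliography}
\end{document}
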